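\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\qrc}{\textsf{Q-Res}\xspace}
\newcommand{\qurc}{\textsf{QU-Res}\xspace}
\newcommand{\lqrc}{\textsf{LD-Q-Res}\xspace}
\newcommand{\irc}{\textsf{IR-calc}\xspace}
\newcommand{\irmc}{\textsf{IRM-calc}\xspace}
\newcommand{\dirc}{\textsf{D-IR-calc}\xspace}
\newcommand{\ecalc}{$\forall$\textsf{Exp+Res}\xspace}
\newcommand{\indext}{\textsf{IndExtQURes}\xspace}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Code}{\mathcal{C}}

\title{Limits of Lifting QBF Calculi to DQBF}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The natural liftings of the CDCL-based QBF calculi to dependency quantified Boolean formulas (DQBF) are known to be unsound or incomplete. We show that the cause is the shortness of their inferences. We consider all calculi in which the matrix enters only through axioms, one clause at a time. Lines and rules are otherwise arbitrary and need not be computable. We prove unconditionally that every such calculus that is sound and complete for DQBF needs single inferences of length exponential in the number of variables (on matrices that are, necessarily, exponentially large too). For the Henkin prefix with two rows of $n$ universal and $m\ge 8n$ existential variables, the optimal length is $\Theta(m2^n)$, the size of the full Skolem tables. More generally, we assign to every prefix an easily computed number $\delta$ and show that the optimal length lies between $2^{\delta/2}$ and $2^{\delta}$, up to factors polynomial in the number of variables. The upper bound is achieved by \irc. Hence a class of prefixes has a sound and complete calculus of this kind with polynomially long inferences if and only if \irc with polynomial width is one.
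\end{abstract}

\section{Introduction}

In a dependency quantified Boolean formula (DQBF) each existential variable comes with an explicit set of universal variables on which it may depend. Quantified Boolean formulas (QBF) are the case where these sets form a chain. Dropping this requirement raises the complexity of deciding truth from \textsf{PSPACE} to \textsf{NEXPTIME}~\cite{PRA}.

For QBF there are two families of resolution calculi. The first models conflict-driven clause learning (CDCL). It contains Q-resolution (\qrc)~\cite{KKF} and its extensions by universal pivots (\qurc) and by long-distance steps (\lqrc). The second models expansion and contains \ecalc, \irc and \irmc~\cite{JM,BCJ14}. A basic attraction of the first family is that its lines are clauses over the variables of the formula. However large the matrix is, an inference can be written with a constant number of bits per variable. In the second family each variable has up to exponentially many annotated copies, and a clause may contain all of them.

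Balabanov, Chiang and Jiang~\cite{BaCJ} showed that \qrc is incomplete for DQBF. Beyersdorff, Chew, Schmidt and Suda~\cite{BCSS} (see also~\cite{BBCSS}) then went through the other calculi, reading each condition on the quantifier order as a condition on dependencies. Under this reading every CDCL-based calculus becomes incomplete or unsound, while \ecalc and \irc stay sound and complete. The lifted \irc is called \dirc. They also point out that this reading is just one of many. Their counterexamples are fixed small formulas, which a further rule or side condition can remove. Later refutation calculi for DQBF, such as fork resolution~\cite{Rabe,TR} and independent extension~\cite{CP}, introduce new variables. None of these results says whether expansion, or something equally costly, is needed.

We answer this question for all calculi in which the matrix is accessed only through axioms, one clause at a time. Lines may be arbitrary strings, and the rules may depend on the prefix in any way. The only resource we measure is the \emph{step size}, the number of bits in the premises and the conclusion of a single inference. For a prefix $\Pi$ with $|\Pi|$ variables, let $\lambda(\Pi)$ be the least step size with which some sound calculus refutes every false DQBF with this prefix.

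Our main result estimates $\lambda(\Pi)$ for \emph{every} prefix. We define a number $\delta=\delta(\Pi)$, computable in polynomial time from the dependency sets, and prove
\begin{equation}\label{eq:main}
  \Omega\bigl(2^{\delta/2}/(\delta+1)^2\bigr)\;\le\;\lambda(\Pi)\;\le\;O\bigl(|\Pi|^2\,2^{\delta}\bigr)
\end{equation}
(Theorems~\ref{thm:general} and~\ref{thm:upper}). No complexity assumption is involved. The lower bound improves to $\Omega(2^\delta)$ if each dependency set is shared by at least $8\delta$ variables (Theorem~\ref{thm:thick}). For the Henkin prefix
\[
  H_{n,m}=\forall u_1\dots u_n\,\forall v_1\dots v_n\;
  \exists x_1(\bar u)\dots x_m(\bar u)\;\exists z_1(\bar v)\dots z_m(\bar v)
\]
with $m\ge 8n$ we determine $\lambda$ up to a constant factor: some inference must be about as long as the full tables of all Skolem functions (Theorem~\ref{thm:henkin}). Figure~\ref{fig:overview} gives some examples.

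\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
\hline
prefix $\Pi$ & $\delta(\Pi)$ & $\lambda(\Pi)$\\
\hline
QBF & $0$ & $O(|\Pi|)$, by \qrc\\
two existential variables & $0$ & $O(|\Pi|^2)$\\
$\forall u_1\dots u_n\,\exists x_1\dots x_n$, $x_i$ misses only $u_i$ ($n\ge3$) & $n-1$ & $2^{\Theta(n)}$\\
$H_{n,m}$ with $m\ge 8n$ & $n$ & $\Theta(m2^n)$\\
\hline
\end{tabular}
\caption{The optimal step size of a sound and complete calculus for some prefixes}
\label{fig:overview}
\end{figure}

The lower bounds rule out every lifting of a CDCL-based calculus that keeps its inferences short, whatever matrix-independent rules, side conditions or merged literals are added. They also apply to calculi that prove truth, and they show that independent extension without new universal variables needs exponentially many extension variables just to be complete. The upper bound in~\eqref{eq:main} is achieved by \dirc. Thus \dirc is complete with polynomial width on each class of prefixes on which any of our calculi is sound and complete with polynomial step size. These are exactly the classes with $\delta(\Pi)=O(\log|\Pi|)$.

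The scope of these results has two limits. First, rules that are licensed by the \emph{absence} of clauses, such as RAT or a dependency scheme computed from the matrix, lie outside the model. Second, step size is measured against the prefix. The hard matrices for $H_{n,8n}$ have $2^{O(n)}$ clauses. They cannot have subexponential size, because a calculus may collect the whole matrix in one line. A calculus of polynomial step size, however, already fails on matrices of polynomial size (Corollary~\ref{cor:cdcl}).

The idea of the proof is as follows. A calculus with short and efficiently checkable inferences can be saturated in exponential time, so its soundness and completeness would give $\textsf{EXPTIME}=\textsf{NEXPTIME}$. This is not known to be false. But saturation is a \emph{monotone} computation on the set of clauses, and for monotone circuits lower bounds are available. Such bounds have been used in a similar way against Datalog~\cite{ACY,FV} and against CNF decompositions of global constraints~\cite{BKNW}. The circuit bound we need is a variant of the one by Harnik and Raz~\cite{HR}, as sharpened by Cavalar, Kumar and Rossman~\cite{CKR}. Our contribution is to apply it to arbitrary calculi, to identify $\delta$, and to embed the hard functions into every prefix with little loss. The upper bound combines two known ideas: expanding a DQBF towards a QBF~\cite{WKBSB}, and the relation between two existential variables and 2-SAT~\cite{FT}.

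\section{Preliminaries}

Logarithms are to base $2$, and $[M]=\{1,\dots,M\}$. All constants hidden in asymptotic notation are absolute.

A \emph{prefix} $\Pi$ consists of a set $Y$ of universal variables, a non-empty set $X$ of existential variables, and a \emph{dependency set} $Y_x\subseteq Y$ for each $x\in X$. We put $|\Pi|=|X|+|Y|$. A \emph{matrix} $\psi$ is a set of non-tautological clauses over $X\cup Y$; it need not mention all variables. The DQBF $\Pi\cdot\psi$ is \emph{true} if it has a \emph{Skolem model}, that is, functions $f_x:\bits^{Y_x}\to\bits$ whose substitution for the variables $x\in X$ makes $\psi$ a tautology. For an assignment $\alpha$ we write $\alpha\oplus u$ for $\alpha$ with the value of $u$ flipped.

An \emph{entry} is a propositional variable $x^\beta$ with $x\in X$ and $\beta\in\bits^{Y_x}$. It stands for the value $f_x(\beta)$. For $\alpha\in\bits^Y$ we let $x^\alpha$ be the entry given by the restriction of $\alpha$ to $Y_x$, and similarly for literals. The \emph{expansion} of $\Pi\cdot\psi$ consists of the clauses $\{l^\alpha\mid l\in C\text{ existential}\}$, where $C\in\psi$ and $\alpha$ falsifies all universal literals of $C$. Its satisfying assignments are the Skolem models. An \ecalc refutation is a resolution refutation of the expansion. Its \emph{width} is the largest number of literals in one of its clauses. All we need to know about \dirc is that it has the resolution rule and derives each clause of the expansion by one axiom and one instantiation step~\cite{BCSS}. So an \ecalc refutation gives a \dirc refutation of the same width.

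A set of entries is \emph{compatible} if there is one $\alpha\in\bits^Y$ such that all of them have the form $x^\alpha$. Any constraint on a compatible set can be \emph{imposed} by a matrix: write the constraint in CNF, replace each $x^\alpha$ by $x$, and add to every clause the $|Y|$ universal literals that $\alpha$ falsifies. The expansion of these clauses is the given CNF.

\smallskip
We now make precise which calculi we consider.

\begin{definition}\label{def:calculus}
A \emph{line} is a non-empty binary string. A \emph{calculus} for $\Pi$ consists of a distinguished line $\bot$, a set of lines for each clause $C$, called the \emph{axioms of $C$}, and a set of \emph{inferences} $(L_1,\dots,L_k;L)$ with $k\ge0$ premises $L_i$ and a conclusion $L$. A \emph{refutation} of $\psi$ is a sequence of lines ending in $\bot$, each of which is an axiom of a clause of $\psi$ or is obtained by an inference from earlier lines. It has \emph{step size} at most $\ell$ if each axiom and each inference used has at most $\ell$ bits in total.

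The calculus is \emph{sound} if it refutes $\psi$ only when $\Pi\cdot\psi$ is false. We let $\lambda(\Pi)$ be the least $\ell$ such that some sound calculus refutes every false $\Pi\cdot\psi$ with step size at most $\ell$.
\end{definition}

All calculi studied in~\cite{BCSS} have this form, under any reading of their side conditions in terms of the prefix. So do cutting planes and Frege systems with universal reduction, and first-order resolution on the translation of a DQBF.

The parameter that governs $\lambda$ is defined by comparing each existential variable with those that have at least as many dependencies.

\begin{definition}\label{def:defect}
For $x\in X$ let
\[
  R_x=\{z\in X\setminus\{x\} : |Y_z|\ge|Y_x|\}
  \qquad\text{and}\qquad
  D_x=\bigcup_{z\in R_x}(Y_x\setminus Y_z).
\]
We say that $x$ is \emph{paired with} $z\in R_x$ if $Y_{z'}\supseteq Y_x\cup Y_z$ for all $z'\in R_x\setminus\{z\}$. If there is no such $z$, then $x$ is \emph{unpaired}. The \emph{defect} $\delta(\Pi)$ is the maximum of $|D_x|$ over all unpaired $x$, and $0$ if there is no unpaired variable.
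\end{definition}

A \emph{monotone circuit} has binary $\wedge$- and $\vee$-gates and may use the constants $0$ and $1$. Its size is the number of gates. If its inputs are indexed by a set $I$, we view an input as a subset $W\subseteq I$. By $W_p$ we denote the random subset that contains each element of $I$ independently with probability~$p$.

We use two results from the literature. A family of $k$-element sets is \emph{$r$-spread} if each non-empty set $T$ is contained in at most $r^{k-|T|}$ of its members. The following estimate goes back to~\cite{ALWZ,Rao}; we quote it from~\cite[Theorem~3]{BCW}.

\begin{lemma}\label{lem:spread}
There is a constant $B\ge1$ with the following property. Let $k\ge2$, $0<p,\varepsilon\le1/2$ and $r\ge Bp^{-1}\log(k/\varepsilon)$. If an $r$-spread family of $k$-element subsets of $I$ has at least $r^k$ members, then $W_p$ contains one of them with probability greater than $1-\varepsilon$.
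\end{lemma}

The second result is the theorem of Bene\v{s}~\cite{Benes}: every permutation of $\bits^k$ is a composition of $2k-1$ permutations, each of which leaves all coordinates except one fixed coordinate unchanged.

\section{From calculi to monotone circuits}

A \emph{family} over $\Pi$ with a non-empty index set $I$ is given by matrices $\psi_0$ and $\psi_\omega$ for $\omega\in I$. For $W\subseteq I$ we put
\[
  \psi(W)=\psi_0\cup\bigcup_{\omega\in I\setminus W}\psi_\omega .
\]
Thus a larger $W$ gives a weaker matrix.

\begin{lemma}\label{lem:circuit}
For every family, every calculus and every integer $\ell\ge1$ there is a monotone circuit of size at most $2^{5\ell}|I|$ that accepts $W$ if and only if $\psi(W)$ has no refutation of step size at most $\ell$.
\end{lemma}
\begin{proof}
Discard all lines and inferences with more than $\ell$ bits; we may assume that $\bot$ remains. There are fewer than $2^{\ell+1}$ lines left. An inference is determined by the concatenation of its lines and the positions of the cuts, so there are at most $\sum_{j=1}^{\ell}2^j2^{j-1}\le4^\ell$ inferences left. Each has fewer than $\ell$ premises.

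Let $g_{L,i}$ say that $L$ is not obtained from the axioms of $\psi(W)$ within $i$ rounds of applying all inferences. If $L$ is an axiom of a clause in $\psi_0$, then $g_{L,0}=0$. Otherwise $g_{L,0}$ is the conjunction of those inputs $\omega$ for which $L$ is an axiom of a clause in $\psi_\omega$. Further,
\[
  g_{L,i+1}=g_{L,i}\wedge\bigwedge_{(L_1,\dots,L_k;L)}\;\bigvee_{j=1}^k g_{L_j,i}.
\]
Nothing changes after $2^{\ell+1}$ rounds, and we output $g_{\bot,2^{\ell+1}}$. The size is at most $2^{\ell+1}(|I|+\ell4^\ell)\le2^{5\ell}|I|$.
\qed
\end{proof}

Our hard families come from codes. Let $\Sigma$ be an alphabet with $q\ge2$ letters. A code $\Code\subseteq\Sigma^M$ is \emph{$t$-wise uniform}, for $t\le M$, if any $t$ coordinates of a uniformly random codeword are independent and uniform. We take $I=[M]\times\Sigma$ and identify a codeword $c$ with the set $\{(j,c_j)\mid j\in[M]\}$. The next lemma is proved by Razborov's approximation method~\cite{Razborov}. The argument follows~\cite{HR,CKR}; we give it in full because we need other parameters.

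\begin{lemma}\label{lem:approx}
Let $\Code$ be $t$-wise uniform with $t\ge2$ even, let $0<p\le1/2$, and suppose that $r=3Bp^{-1}t\log q$ is at most $q/4$. A monotone circuit of size less than $\frac12(q/r)^{t/2}$ that accepts all codewords rejects $W_p$ with probability at most $q^{-t/2}$.
\end{lemma}
\begin{proof}
Put $\varepsilon=q^{-2t}$, so that $r\ge Bp^{-1}\log(t/\varepsilon)$. A system $\mathcal F$ of subsets of $I$ \emph{accepts} $W$ if $W$ contains one of its members. It is \emph{sparse} if for each $j\ge1$ it has fewer than $r^j$ members of size $j$.

Suppose that all members of $\mathcal F$ have size at most $t$, and that at least $r^j$ of them have size $j\ge1$. Choose an inclusion-maximal set $K$ with $|K|<j$ that lies in at least $r^{j-|K|}$ of the members of size $j$; the empty set is a candidate. Let $k=j-|K|$. By maximality, the sets $F\setminus K$ with $K\subseteq F\in\mathcal F$ and $|F|=j$ form an $r$-spread family. So $W_p$ contains one of them except with probability at most $\varepsilon$. For $k\ge2$ this is Lemma~\ref{lem:spread}, and for $k=1$ it follows from $(1-p)^r\le\varepsilon$. We \emph{pluck} $\mathcal F$ by replacing all these $F$ with $K$. The new system has fewer members and accepts all that $\mathcal F$ accepts. The probability that it accepts $W_p$ while $\mathcal F$ does not is at most $\varepsilon$.

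We assign to each node of the circuit a sparse system of sets of size at most $t/2$. Such a system has at most $2r^{t/2}$ members. The input $\omega$ gets $\{\{\omega\}\}$, and the constants $0$ and $1$ get $\emptyset$ and $\{\emptyset\}$. At an $\vee$-gate we start from the union of the two systems, and at an $\wedge$-gate from all unions of a member of one with a member of the other. We pluck until the system is sparse and then delete all members of size greater than $t/2$.

There are at most $4r^t$ pluckings at a gate. So the probability that they turn a rejection of $W_p$ into an acceptance is at most $4r^t\varepsilon\le q^{-t}$. A random codeword contains a given set of size $j\le t$ with probability at most $q^{-j}$. So the probability that the deletion turns its acceptance into a rejection is at most $\sum_{j>t/2}(r/q)^j\le(r/q)^{t/2}$.

By a union bound over the gates, the system at the output accepts a random codeword with probability greater than $1/2$. If it did not contain $\emptyset$, this probability would be at most $\sum_{j\ge1}(r/q)^j\le1/3$. Hence it contains $\emptyset$ and accepts every input. By a second union bound, the circuit rejects $W_p$ with probability at most $\frac12(q/r)^{t/2}q^{-t}\le q^{-t/2}$.
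\qed
\end{proof}

A family over $\Pi$ with index set $[M]\times\Sigma$ \emph{encodes} $\Code$ if $\Pi\cdot\psi(W)$ is true exactly when $W$ contains a codeword.

\begin{lemma}\label{lem:code}
Let $\Code,t,p,r$ be as in Lemma~\ref{lem:approx}, and let a family encode $\Code$. Then $\Pi\cdot\psi(W_p)$ is true with probability at most $|\Code|p^M$. If a sound calculus refutes $\psi(W_p)$ with step size at most $\ell$ with probability greater than $q^{-t/2}$, then
\[
  5\ell\;\ge\;\frac t2\log\frac qr-\log(2Mq).
\]
\end{lemma}
\begin{proof}
The first claim is a union bound. By soundness, the circuit of Lemma~\ref{lem:circuit} accepts all codewords. So Lemma~\ref{lem:approx} gives $2^{5\ell}Mq\ge\frac12(q/r)^{t/2}$.
\qed
\end{proof}

\section{Lower bounds for all sound and complete calculi}

To encode a code over a given prefix, we let the Skolem tables hold the computation of an encoder. A \emph{circuit over $\Sigma$} is an acyclic network whose nodes are inputs and gates. A gate has one or two \emph{ports}, each joined by a \emph{wire} to an earlier node, and applies an arbitrary $\Sigma$-valued function to the values at its ports. An \emph{evaluation} is the tuple of the values of all nodes on some input.

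Let $\Pi^b$ arise from $\Pi$ by replacing each existential variable with $b$ variables that have the same dependency set. Over $\Pi^b$ we regard each entry of $\Pi$ as taking values in $\Sigma=\bits^b$. Any constraint on a compatible set of such entries can still be imposed. A circuit over $\Sigma$ \emph{embeds in} $\Pi^b$ if there are a matrix $\psi_0$ and a $\Sigma$-valued entry $e_g$ for each node $g$ such that the values of the tuple $(e_g)_g$ in the Skolem models of $\Pi^b\cdot\psi_0$ are exactly the evaluations.

\begin{lemma}\label{lem:embed}
Let $b\ge1$ and $\delta=\delta(\Pi)\ge2$. Every circuit over $\bits^b$ with at most $2^\delta/(2^{12}\delta)$ nodes embeds in $\Pi^b$. For the prefix
\[
  G_n=\forall u_1\dots u_n\,\forall v_1\dots v_n\;\exists x(\bar u)\,\exists z'(\bar u)\,\exists z(\bar v),
\]
every such circuit with at most $2^{n-1}$ nodes embeds in $G_n^b$.
\end{lemma}
\begin{proof}
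Fix an unpaired $x$ with $|D_x|=\delta$, and write $D=D_x$ and $R=R_x$. For $z\in R$ let $A_z=Y_x\setminus Y_z$ and $E_z=Y_z\setminus Y_x$. Then $|E_z|\ge|A_z|$, and $D$ is the union of the sets $A_z$.

\smallskip\noindent
\emph{Case 1: exactly one $z\in R$ has $A_z\ne\emptyset$.}
We embed circuits with up to $2^{\delta-1}$ nodes. As the variable $x$ of $G_n$ falls under this case, this also proves the second claim.

Here $A_z=D$. Since $x$ is unpaired, some $z'\in R\setminus\{z\}$ has $Y_{z'}\not\supseteq Y_x\cup Y_z$. As $Y_{z'}\supseteq Y_x$, there is $v\in E_z\setminus Y_{z'}$. For $a\in\bits^D$ and $c\in\bits^{E_z}$ consider the assignment that equals $a$ on $D$, equals $c$ on $E_z$, and is $0$ elsewhere. Its entry of $x$ depends only on $a$, and its entry of $z$ only on $c$. We call these $x[a]$ and $z[c]$, and we call its entry of $z'$ by the name $z'[a,c]$. These three entries are compatible. Each of $x[a]$ and $z'[a,c]$ determines $a$, the entry $z[c]$ determines $c$, and $z'[a,c]$ is the same entry as $z'[a,c\oplus v]$.

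Give each node $g$ its own $a_g$ and its own pair $\{c_g,c_g\oplus v\}$, and let $e_g=x[a_g]$. For a gate $g=f(g_1,g_2)$, where $g_1=g_2$ if the gate has one port, impose
\begin{align*}
  z[c_g]&=x[a_{g_1}], & z'[a_g,c_g]&=z[c_g\oplus v],\\
  z[c_g\oplus v]&=x[a_{g_2}], & x[a_g]&=f\bigl(z[c_g],z'[a_g,c_g]\bigr).
\end{align*}
Each constraint is on a compatible set. The three auxiliary entries are used for no other gate, so the constraints on the entries $e_g$ amount exactly to $e_g=f(e_{g_1},e_{g_2})$.

\smallskip\noindent
\emph{Case 2: at least two $z\in R$ have $A_z\ne\emptyset$.}
Since $|D|\ge2$, we can choose distinct $z_1,z_2\in R$ and distinct $u_1\in A_{z_1}$, $u_2\in A_{z_2}$. We first give each vertex of the cube $Q=\bits^D$ its own auxiliary entries, and then lay out the circuit in $Q$.

Choose injections $\iota_i:A_{z_i}\to E_{z_i}$ for $i=1,2$ that agree on as many points as possible. For $a\in Q$ let $\alpha(a)\in\bits^Y$ equal $a$ on $D$ and $0$ on $Y_x\setminus D$. For $w\notin Y_x$ let $\alpha(a)(w)$ be the parity of $a$ on the set $\iota_1^{-1}(\{w\})\cup\iota_2^{-1}(\{w\})$. We claim that $a\mapsto z_i^{\alpha(a)}$ is injective for $i=1,2$.

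By symmetry let $i=1$. The map $\alpha$ is linear over $\mathbb F_2$. So if the claim fails, $\alpha(a)$ vanishes on $Y_{z_1}$ for some $a$ with non-empty support $T$. Then $T\subseteq A_{z_1}$. For $u\in T$ we have $\alpha(a)(\iota_1(u))=0$, so $\iota_1(u)=\iota_2(u')$ for some $u'\in T\setminus\{u\}$. The map $u\mapsto u'$ is injective and hence a permutation of $T$ without fixed points. Thus $\iota_1$ and $\iota_2$ map $T$ onto the same set and agree nowhere on $T$. Redefining $\iota_2$ as $\iota_1$ on $T$ increases the agreement. This contradiction proves the claim.

Put $x[a]=x^{\alpha(a)}$ and $z_i[a]=z_i^{\alpha(a)}$. For every other $z\in R$ fix an injection $\iota_z:A_z\to E_z$. Let $z[a]$ be the entry of $z$ under the assignment that equals $a$ on $D$, gives $\iota_z(u)$ the value $a(u)$ for $u\in A_z$, and is $0$ elsewhere. All entries $x[a]$ and $z[a]$, for $a\in Q$ and $z\in R$, are distinct. The entries $x[a],z_1[a],z_2[a]$ are compatible. For $u\in A_z$ the entry $z[a]$ is compatible with $x[a]$, and it is compatible with $x[a\oplus u]$ because $z$ does not depend on $u$. We can therefore give each vertex $a$ one of two tasks, using only auxiliary entries with index $a$.
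\begin{itemize}
\item It can \emph{copy} any neighbour $a\oplus u$. Choose $z$ with $u\in A_z$, and impose $z[a]=x[a\oplus u]$ and $x[a]=z[a]$.
\item It can \emph{apply} a function $f$. Impose $z_i[a]=x[a\oplus u_i]$ for $i=1,2$ and $x[a]=f(z_1[a],z_2[a])$. A unary $f$ ignores the second argument.
\end{itemize}
It remains to find distinct vertices $a_g$ for the nodes and, for each wire from $g$ to port $i$ of $g'$, a path in $Q$ from $a_g$ to $a_{g'}\oplus u_i$. With their first vertices removed, the paths must be pairwise disjoint and avoid all $a_g$. Then we let $e_g=x[a_g]$, let each gate vertex apply its function, and let each path vertex except the first copy its predecessor.

By inserting unary identity gates we make at most two wires leave each node. This at most triples the number of nodes. Let $h=\lceil\log(4\delta)\rceil$ and $k=\delta-h-7$. Then $2^k>2^\delta/(2^{10}\delta)$, which exceeds the number of nodes. Divide the coordinates of $Q$ into $k$ \emph{track} bits, $h$ \emph{time} bits, one \emph{memory} bit, four \emph{class} bits, and $u_1,u_2$. Give each node $g$ its own track, and let $a_g$ be the vertex with this track and all other bits $0$. Let $\tau_0=0,\tau_1,\dots,\tau_{2^h-1}$ be a Hamiltonian cycle of $\bits^h$.

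Number the wires that leave a node by $1$ and $2$. The class of a wire consists of this number and the number of the port that it enters. The wires of one class define a partial injection on the tracks. Extend it to a permutation. By the theorem of Bene\v{s}, padded with identities, this permutation is obtained by applying permutations $\pi_0,\dots,\pi_{2^{h-1}-2}$ in turn, where $\pi_j$ changes only one coordinate $w_j$. The path of a wire from $g$ to port $i$ of $g'$ starts in $a_g$ and proceeds as follows, omitting moves that change nothing.
\begin{enumerate}
\item Switch on the bit of its class.
\item For $j=0,\dots,2^{h-1}-2$: set the memory bit to the current value of $w_j$, advance the time to $\tau_{2j+1}$, apply $\pi_j$ to the track, and advance to $\tau_{2j+2}$.
\item Clear the memory bit, advance to $\tau_{2^h-1}$, switch on $u_i$, advance to $\tau_0$, and switch off the class bit.
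\end{enumerate}
This path repeats no vertex and ends in $a_{g'}\oplus u_i$. The end vertices of different wires differ from each other and from all $a_g$. Every inner vertex has exactly one class bit on, so we only need to compare inner vertices of paths of the same class. Such a vertex determines the track on which its path started. At the time $\tau_{2j+1}$ in step~2 this holds because the memory bit recovers the track before $\pi_j$ was applied. At all other inner vertices the track is the image of the starting track under a permutation that is determined by the time and the bits $u_1,u_2$. Hence the paths are disjoint as required.
\qed
\end{proof}

We now prove the lower bound for an arbitrary prefix $\Pi$. Since $\lambda(\Pi)\ge1$, we may assume that $\delta=\delta(\Pi)$ is large. Let $q=2^\beta$ be the largest power of two with $q\le\gamma\,2^{\delta/2}/\delta$, where $0<\gamma\le1$ is a small constant. Let $t$ be the largest even number with $t\le q/(24B\beta)$, and put $p=1/2$ and $M=t\beta+1\le q$. Then $r=6Bt\beta\le q/4$ and $t=\Omega(2^{\delta/2}/\delta^2)$. Fix distinct $\xi_1,\dots,\xi_M\in\mathbb F_q$, and let $\Code$ be the Reed--Solomon code of all words $(P(\xi_1),\dots,P(\xi_M))$ with $\deg P<t$. It is $t$-wise uniform, and $|\Code|p^M=1/2$.

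Consider a Boolean circuit that reads the coefficients of $P$ and has, for each $(j,a)\in[M]\times\mathbb F_q$, a node indicating whether $P(\xi_j)=a$. Multiplication by a fixed field element is $\mathbb F_2$-linear and takes $O(\beta^2)$ gates. With Horner's rule the circuit has $O(Mt\beta^2+Mq\beta)=O(q^2\beta)=O(\gamma^22^\delta/\delta)$ nodes. For small $\gamma$ it embeds in $\Pi=\Pi^1$ by Lemma~\ref{lem:embed}. Let $\psi_0$ be the matrix of the embedding, and let $\psi_{(j,a)}$ impose that the node for $(j,a)$ has value $0$. This family encodes $\Code$. A calculus attaining $\lambda(\Pi)$ refutes $\psi(W_p)$ with step size at most $\lambda(\Pi)$ with probability at least $1/2>q^{-t/2}$. So Lemma~\ref{lem:code} yields $5\lambda(\Pi)\ge t-2\beta-1$. We have proved the first half of~\eqref{eq:main}.

\begin{theorem}\label{thm:general}
There is a constant $c>0$ such that every prefix $\Pi$ of defect $\delta$ satisfies $\lambda(\Pi)\ge c\,2^{\delta/2}/(\delta+1)^2$.
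\end{theorem}

The square root is lost because the circuit has size about $t^2$. When many variables share a dependency set, one entry can hold a whole letter, and we can use a code with an encoder of linear size.

\begin{lemma}\label{lem:sparse}
There are constants $N_0$ and $c_0>0$ with the following property. Let $N\ge N_0$ be a multiple of $2048$, let $b\ge4\log N$, and suppose that all circuits over $\bits^b$ with $13N$ nodes embed in $\Pi^b$. Then there is a random matrix $\psi$ such that $\Pi^b\cdot\psi$ is true with probability at most $2^{-c_0bN}$, and every sound calculus refutes $\psi$ with step size at most $c_0bN$ with probability at most $2^{-c_0bN}$.
\end{lemma}
\begin{proof}
Let $t=N/1024$ and $M=4N$. We first find $M$ linear forms over $\mathbb F_2$ in $N$ variables, each a sum of four variables, such that any $t$ of them are linearly independent. This is the usual argument for sparse codes~\cite{Gallager}. Choose all summands independently and uniformly. If $j$ forms add up to zero, their $4j$ summands involve at most $2j$ variables. For $1\le j\le t$, the probability that this happens for some $j$ forms is at most
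\[
  \binom{4N}{j}\binom{N}{2j}\Bigl(\frac{2j}{N}\Bigr)^{4j}
  \le\Bigl(\frac{16e^3j}{N}\Bigr)^{j}<3^{-j}.
\]
These bounds sum to less than $1$, so suitable forms exist.

Let $\Sigma=\bits^b$ and $q=2^b$. Applying the forms bitwise gives a linear map $\Sigma^N\to\Sigma^M$. Its image $\Code$ is $t$-wise uniform and has at most $q^N$ words. The map is computed by a circuit over $\Sigma$ with $N$ inputs and $12N$ gates. Let $\psi_0$ embed this circuit, and let $\psi_{(j,a)}$ impose that its $j$th output differs from $a$. This family encodes $\Code$.

Take $p=q^{-1/2}$ and $\psi=\psi(W_p)$. Then $|\Code|p^M\le q^{-N}$. If $N_0$ is large, so is $b$. Since $t\le q^{1/4}$, we then have $r\le3Bb\,q^{3/4}\le q^{7/8}\le q/4$. By Lemma~\ref{lem:code}, a sound calculus that refutes $\psi$ with step size at most $\ell$ with probability greater than $q^{-t/2}=2^{-bN/2048}$ has $5\ell\ge bt/16-2b$. The claim follows for large $N_0$ and small $c_0$.
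\qed
\end{proof}

A matrix over a part of a prefix is also a matrix over the whole prefix, with the same truth value. For $m\ge8n$ the prefix $H_{n,m}$ contains $G_n^b$ with $b=\lfloor m/2\rfloor\ge4n$. By Lemma~\ref{lem:embed} we may apply Lemma~\ref{lem:sparse} with $N=2^{n-5}$ when $n$ is large. In the other direction, $H_{n,m}$ has $2m2^n$ entries. If we write a clause with two bits per entry, then \ecalc has step size $12m2^n$. This gives a tight bound, which even holds on average.

\begin{theorem}\label{thm:henkin}
There is a constant $c>0$ such that for all large $n$ and all $m\ge8n$,
\[
  c\,m2^n\le\lambda(H_{n,m})\le12\,m2^n .
\]
Moreover, there is a random matrix $\psi$ such that $H_{n,m}\cdot\psi$ is false with probability at least $1-2^{-cm2^n}$, while every sound calculus refutes $\psi$ with step size at most $cm2^n$ with probability at most $2^{-cm2^n}$.
\end{theorem}

Next let $\Pi$ have large defect $\delta$, and suppose that each of its dependency sets belongs to at least $8\delta$ variables. Let $\Pi_0$ keep two variables for each dependency set. This does not change the sets $D_x$. In both prefixes every $x$ with $D_x\ne\emptyset$ is unpaired. For if $x$ were paired with $z$, then $D_x\ne\emptyset$ would force $Y_x\not\subseteq Y_z$ and hence $Y_z\not\subseteq Y_x$, and a second variable with dependency set $Y_x$ would violate the definition of pairing. So $\delta(\Pi_0)=\delta$, and $\Pi$ contains $\Pi_0^b$ with $b=4\delta$. Lemmas~\ref{lem:embed} and~\ref{lem:sparse} apply with $N=\Theta(2^\delta/\delta)$ and give $\lambda(\Pi)>c_0bN$. This removes the square root.

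\begin{theorem}\label{thm:thick}
There is a constant $c>0$ such that $\lambda(\Pi)\ge c\,2^{\delta(\Pi)}$ whenever each dependency set of $\Pi$ belongs to at least $8\delta(\Pi)$ existential variables.
\end{theorem}

We return to the question of lifting. A clause over the variables of $\Pi$, with or without merged literals, has $O(|\Pi|)$ bits. The following corollary therefore covers all calculi on such clauses whose rules have polynomially many premises. It still applies if each literal carries a label of polynomial length.

\begin{corollary}\label{cor:cdcl}
Let a sound calculus in the sense of Definition~\ref{def:calculus} be given for each prefix $\Pi$. If its axioms and inferences have $2^{o(|\Pi|)}$ bits, then some false DQBF has no refutation. If they have $O(|\Pi|^k)$ bits for a constant $k\ge1$, then infinitely many false DQBFs with $|\Pi|^{O(k)}$ clauses have no refutation.
\end{corollary}
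\begin{proof}
The prefix $H_{n,8n}$ has $18n$ variables, so the first claim follows from Theorem~\ref{thm:henkin}. For the second, take a large $V$, let $n=\lceil k\log V\rceil$, and pad $H_{n,8n}$ to $V$ variables. The calculus for the padded prefix is a sound calculus for $H_{n,8n}$ with step size $o(n2^n)$. So it misses a false formula on these $18n$ variables, and this formula has at most $3^{18n}=V^{O(k)}$ clauses.
\qed
\end{proof}

The bounds also say how many new variables a calculus with extension needs. The calculus \indext of Chew and Peitl~\cite{CP} is sound and complete for DQBF and p-simulates \dirc and fork resolution. It extends \qurc by a rule that introduces a fresh existential variable $v$ with the clauses of $\alpha\to(v\leftrightarrow\neg(l_1\wedge l_2))$. Here $\alpha$ is a conjunction of universal literals, and $v$ inherits the dependencies of $l_1$ and $l_2$ except for the variables of $\alpha$. Unused variables may also be added to the prefix.

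\begin{corollary}\label{cor:ext}
For all large $n$ there is a false DQBF with prefix $H_{n,8n}$ such that each of its \indext refutations without new universal variables introduces $\Omega(2^n)$ existential variables, regardless of its length.
\end{corollary}
\begin{proof}
Suppose that $s\le2^n$ new variables always suffice. Each is described by $O(n)$ bits, which give its definition or its dependency set. Form a calculus whose lines, apart from $\bot$, consist of a well-formed list of at most $s$ such descriptions and a clause over the extended prefix. A matrix clause with any list is an axiom of that clause. The defining clauses of a list are inferred without premises. Resolution and reduction apply to lines with the same list, and an empty clause yields $\bot$. This calculus is sound and complete and has step size $O(n(s+1))$. Theorem~\ref{thm:henkin} gives $s=\Omega(2^n)$.
\qed
\end{proof}

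For comparison, the full expansion over this prefix has $16n2^n$ variables.

\section{A nearly optimal calculus for every prefix}

In this section we show that expansion achieves the upper bound in~\eqref{eq:main}. Let $\Pi\cdot\psi$ be false and let $\delta=\delta(\Pi)$. We run the Davis--Putnam procedure on the expansion. It \emph{eliminates} an entry by replacing the clauses that contain it with their non-tautological resolvents on it. This preserves unsatisfiability, so the empty clause is present once all entries are eliminated. Our task is to choose an order that keeps the clauses narrow.

Call $\{x,z\}$ a \emph{pair} if $x$ is paired with $z$ and $D_x\ne\emptyset$. Then $Y_x\not\subseteq Y_z$, and since $|Y_z|\ge|Y_x|$, the two sets are incomparable. Each variable outside the pair either has fewer dependencies than both $x$ and $z$, or depends on all of $Y_x\cup Y_z$ and so has more dependencies than both. Distinct pairs are disjoint. For suppose that $\{x,z\}$ and $\{x,z'\}$ are pairs with $z\ne z'$. As $Y_{z'}\not\supseteq Y_x$, the first pair gives $|Y_{z'}|<|Y_z|$. By symmetry also $|Y_z|<|Y_{z'}|$, which is impossible.

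Thus $X$ splits into \emph{levels}, namely the pairs and the remaining \emph{single} variables, and we can order the levels by non-decreasing number of dependencies. A single variable $x$ is unpaired or has $D_x=\emptyset$, so $|D_x|\le\delta$. Put $J_x=Y_x\setminus D_x$ if $x$ is single, and $J_x=Y_x$ if $x$ lies in a pair.

\begin{lemma}\label{lem:chain}
If $x$ lies in an earlier level than $z$, then $J_x\subseteq J_z$.
\end{lemma}
\begin{proof}
Every variable in $R_z\cup\{z\}$ depends on all of $J_x$. If $x$ is single, this holds because such a variable lies in $R_x\cup\{x\}$. If $x$ lies in a pair, it holds because such a variable has more dependencies than both members of the pair. Hence $J_x\subseteq Y_z\setminus D_z\subseteq J_z$.
\qed
\end{proof}

Call a clause \emph{coherent} if it has a \emph{witness} $\alpha\in\bits^Y$ such that $\beta$ agrees with $\alpha$ on $J_x$ for each entry $x^\beta$ in the clause. A coherent clause contains at most $2^\delta$ entries of a single variable and at most one entry of each member of a pair. The clauses of the expansion are coherent. We eliminate the entries level by level, beginning with the last level, and show that all clauses are coherent whenever a level is finished.

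Let the current level be a single variable $z$. If two coherent clauses are resolved on $z^\beta$, then both witnesses agree with $\beta$ on $J_z$. By Lemma~\ref{lem:chain} they agree with each other on $J_x$ for all remaining variables $x$. So either of them is a witness for the resolvent.

Let the current level be a pair $\{z,z'\}$, and put $J=Y_z\cap Y_{z'}$. By Lemma~\ref{lem:chain}, $J$ contains $J_x$ for all $x$ in earlier levels. While we work on this level, we maintain two properties of each clause: it has at most two literals on entries of $z$ and $z'$, and it is coherent when $J_z$ and $J_{z'}$ are replaced by $J$. Both hold at the start. Resolution on an entry of $z$ or $z'$ preserves the first property, as it does for 2-CNF. It preserves the second because the two witnesses agree on $J$. When the level is finished, no entry of $z$ or $z'$ is left, so all clauses are coherent again.

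At all times the clauses have at most $|X|2^\delta$ literals, and a literal can be written with $O(|\Pi|)$ bits. This completes the proof of~\eqref{eq:main}.

\begin{theorem}\label{thm:upper}
Every false DQBF $\Pi\cdot\psi$ has \ecalc and \dirc refutations of width at most $|X|\,2^{\delta(\Pi)}$. In particular, $\lambda(\Pi)=O(|\Pi|^2\,2^{\delta(\Pi)})$.
\end{theorem}

Since $\delta(\Pi)<|\Pi|$, Theorems~\ref{thm:general} and~\ref{thm:upper} show that \dirc is complete on each prefix with step size $|\Pi|^{O(1)}\lambda(\Pi)^2$. On the prefixes of Theorem~\ref{thm:thick}, step size $O(|\Pi|^2\lambda(\Pi))$ is enough. The two bounds also identify the fragments of DQBF that have calculi with short inferences.

\begin{corollary}\label{cor:dichotomy}
For every class of prefixes the following are equivalent.
\begin{enumerate}
\item The prefixes $\Pi$ in the class have sound and complete calculi, in the sense of Definition~\ref{def:calculus}, with step size polynomial in $|\Pi|$.
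\item On the class, $\delta(\Pi)=O(\log|\Pi|)$.
\item On the class, \dirc is complete with width polynomial in $|\Pi|$.
\end{enumerate}
\end{corollary}

We finally remark that proving truth, as in cube learning, is no easier. Define $\lambda^\top(\Pi)$ like $\lambda(\Pi)$, but for matrices in DNF, with axioms attached to terms, and with the distinguished line asserting that the DQBF is true.

\begin{proposition}
For all prefixes, $\lambda^\top(\Pi)+|\Pi|=\Theta(\lambda(\Pi)+|\Pi|)$.
\end{proposition}
\begin{proof}
Let $I=\bits^{X\cup Y}$. Consider the monotone function that accepts $W\subseteq I$ if some Skolem functions extend every $\alpha\in\bits^Y$ to a member of $W$. Let $S$ be the least number of nodes of a monotone circuit for it. Apply Lemma~\ref{lem:circuit} with $\psi_0=\emptyset$ and with $\psi_\omega$ consisting of the clause falsified only by $\omega$. This gives $\log S=O(\lambda(\Pi)+|\Pi|)$. Now take the DNF with one term for each $\omega\in W$. The same construction with $\wedge,\vee$ and $0,1$ exchanged computes which lines are derivable from it. This gives $\log S=O(\lambda^\top(\Pi)+|\Pi|)$.

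Conversely, an optimal circuit yields two sound and complete calculi whose lines are the names of its nodes, with the output as the distinguished line. In the first, a line asserts that its node is $0$ on the set $W$ of models of the matrix. The axioms of a clause are the inputs that falsify it, and the inferences introduce the constant $0$ and propagate zeros through the gates. In the second, a line asserts that its node is $1$. The axioms of a term are the inputs that satisfy it, and the inferences are dual. Both calculi have step size $O(\log S+|\Pi|)$.
\qed
\end{proof}

All these results concern the length of single inferences in the worst case over matrices. They make no claim about the number of inferences needed for a particular formula. We also leave open whether the exponent $\delta/2$ in Theorem~\ref{thm:general} can be raised to $\delta$ for all prefixes, up to factors polynomial in $|\Pi|$.

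\end{document}
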